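# On the Exact Cost of Adaptation over Short Intervals with Long Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regression with stationary Gaussian errors whose covariance satisfies $r(j)\sim C_0j^{-\alpha}$, $0<\alpha\le1$, Li and Xiao (2006) threshold wavelet coefficients in blocks slightly longer than $(\log n)^{1/\alpha}$. We show that this scale limits every estimator. Let the squared error be averaged over an interior interval. Adaptation between two Hölder classes is possible without loss of rate if and only if the interval is at least of order $(\log n)^{1/\alpha}$ bandwidths of the rougher class. On shorter intervals we find the order of the adaptive $L^p$ risk for every finite $p\ge1$. For $p\le2/\alpha$ and intermediate lengths we also find its exact constant, which at $p=2/\alpha>2$ involves Lieb's sharp Hardy–Littlewood–Sobolev constant. When the covariance is known, one estimator for each $p$ attains these bounds on all intervals at once. In contrast, for $\alpha<1$ no block length $(\log n)^\theta$ makes the estimator of Li and Xiao both globally and pointwise adaptive for all such errors.

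**Short title:** Adaptation over Short Intervals

**Mathematics Subject Classification:** Primary: 62G08; Secondary: 62C20, 62M10

**Keywords:** Adaptive estimation; block thresholding; exact constant; long range dependence; lower bound; shrinking neighborhoods

## 1 Introduction

Li and Xiao (2006) studied the model
$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n,\tag{1.1}$$
with stationary Gaussian errors whose covariance decays like $j^{-\alpha}$. For $0<\alpha<1$ and smoothness $s$, the natural bandwidth is $h=n^{-\alpha/(2s+\alpha)}$. Without knowledge of $s$, they obtained integrated squared risk of order $h^{2s}$ over the classes of Hall, Kerkyacharian and Picard (1999). Their blocks have length $(\log n)^\theta$ with $\theta>1/\alpha$, whereas $\log n$ suffices for independent errors (Cai, 2002). The exponent $1/\alpha$ enters through a tail bound in their proof. In their Remark 3.2 they expect the estimator to be locally adaptive as well.

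In this paper we determine how far such a result can be localized. Average the squared error over an interior interval of length $w$, and require the estimator also to attain, up to a factor $n^{o(1)}$, the rate for some smoothness $\bar s>s$. Then the rate $h^{2s}$ can be kept exactly when $w\gtrsim h(\log n)^{1/\alpha}$. For $\alpha<1$ and
$$h(\log n)^{1/(2s+\alpha)}\ll w\ll h(\log n)^{1/\alpha},$$
the best possible maximal risk over a Hölder ball is asymptotic to
$$2\Big(\frac{2\bar s\alpha}{2\bar s+\alpha}-\frac{2s\alpha}{2s+\alpha}\Big)\,C_0A_2\,\frac{\log n}{(nw)^\alpha},$$
where $A_2$ is the largest eigenvalue of the kernel $|x-y|^{-\alpha}$ on $[0,1]$. The lower bound needs no assumption on a spectral density. It is attained by an estimator that uses the error covariance but does not know the interval or $s$. We also treat $L^p$ loss, $\alpha=1$ and independent errors, and we show that for $\alpha<1$ the expectation in their Remark 3.2 is false.

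Rates of convergence under long memory go back to Hall and Hart (1990). Wavelet methods were developed by Wang (1996) and Johnstone and Silverman (1997), and Beran and Shumeyko (2012) optimized the integrated risk of wavelet trend estimators. For white noise, Lepski (1990) and Brown and Low (1996) showed that adaptation at a point costs a logarithmic factor. Exact constants at a point were found by Lepski and Spokoiny (1997) and Tsybakov (1998).

The closest earlier work is Cai and Low (2005). They studied adaptation under squared error averaged over shrinking neighborhoods in white noise. They found the adaptive rates and constructed a rate optimal estimator for each given neighborhood. We adopt their formulation. Beyond the treatment of long memory, our results add exact constants, $L^p$ loss and an estimator that serves all neighborhoods simultaneously. These additions apply to independent errors too.

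Our lower bound uses the two-point argument of Lepski and of Brown and Low, with an alternative built from the covariance sequence itself. Our estimator compares bandwidths locally, as in Lepski, Mammen and Spokoiny (1997), by means of multiscale tests in the spirit of Dümbgen and Spokoiny (2001). As in Li and Xiao, the tests are controlled by Borell's inequality.

Section 2 gives the notation and the estimator. Section 3 states and discusses the results, and Section 4 proves them.

## 2 Notations and Estimators

The errors are centered, stationary and Gaussian, with covariance $r$. We assume either
$$r(j)\sim C_0|j|^{-\alpha},\qquad C_0>0,\quad 0<\alpha\le1,\tag{2.1}$$
or that they are independent with variance $\sigma^2>0$, in which case we put $\alpha=1$. Define $V(t)$, for $t\ge3$, and $\nu_n$ as follows.

| errors | $V(t)$ | $\nu_n$ |
|---|---|---|
| (2.1), $\alpha<1$ | $C_0t^{-\alpha}$ | $n^{-\alpha}$ |
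| (2.1), $\alpha=1$ | $2C_0t^{-1}\log t$ | $n^{-1}\log n$ |
| independent | $\sigma^2t^{-1}$ | $n^{-1}$ |

For each $\eta>0$ we have $V(nb)\asymp\nu_nb^{-\alpha}$ uniformly in $n^{-1+\eta}\le b\le1$.

The Hölder ball $\Lambda^s(M)$, $s,M>0$, consists of the functions on $[0,1]$ with $|g^{(k)}(x)-g^{(k)}(y)|\le M|x-y|^{s-k}$, where $k=\lceil s\rceil-1$.

We use only the following property of the class $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ of Hall, Kerkyacharian and Picard (1999). On $[j2^{-i},(j+v)2^{-i}]\cap[0,1]$, each $g\in\mathcal H$ is uniformly within $C_22^{-is_2}$ of a polynomial of degree less than $N$. For each $i$ there may be up to $C_32^{i\gamma}$ exceptional values of $j$, for which the bound is $C_12^{-is_1}$.

Fix $1\le p<\infty$, let $p'$ be its conjugate exponent, and put $p_0=\min(p,2/\alpha)$ and $\mu=\min(\alpha,2/p)$. For an interval $I\subset[0,1]$ and an estimator $\check g$, let
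$$\|f\|_{p,I}=\Big(\frac1{|I|}\int_I|f|^p\Big)^{1/p},\qquad R(\check g,g;I)=\big(E_g\|\check g-g\|_{p,I}^p\big)^{2/p}.$$
We allow $I=\{x\}$, with $\|f\|_{p,I}=|f(x)|$. A sequence of intervals is *interior* if it stays in a compact subset of $(0,1)$.

The relevant scales are
$$h=h_n(s)=\nu_n^{1/(2s+\alpha)},\qquad \tilde h=h(\log n)^{1/(2s+\alpha)},$$
$$\rho_n(s)=h^{2s},\qquad \Psi_n(s,w)=\tilde h^{2s}\min\{1,(\tilde h/w)^\mu\}.$$
Here $\rho_n(s)$ is the rate of Li and Xiao. The equation $\Psi_n(s,w)=\rho_n(s)$ has the solution
$$w_n^*=\begin{cases}h(\log n)^{1/\alpha},&p\le2/\alpha,\\ h(\log n)^{(sp+1)/(2s+\alpha)},&p>2/\alpha.\end{cases}\tag{2.2}$$

Put $\mathcal Pq(y)=\int q(x)|x-y|^{-\alpha}dx$ if $\alpha<1$, and $\mathcal Pq=q$ if $\alpha=1$. The energy $\mathcal E(q)=\int q\,\mathcal Pq$ is a positive constant times $\int|\hat q(\omega)|^2|\omega|^{\alpha-1}d\omega$. For $p\le2/\alpha$ let
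$$A_p=\sup\{\mathcal E(q):\ \operatorname{supp}q\subset[0,1],\ \|q\|_{p'}\le1\}.$$
If $\alpha=1$, then $A_p=1$. If $\alpha<1$, the Hardy–Littlewood–Sobolev inequality states that
$$\mathcal E(|q|)\le\pi^{\alpha-1/2}\,\frac{\Gamma((1-\alpha)/2)}{\Gamma(1-\alpha/2)}\,\|q\|^2_{2/(2-\alpha)},\tag{2.3}$$
and this constant is the best possible (Lieb, 1983). Hence $A_p<\infty$ and, by scale invariance, $A_{2/\alpha}$ is the constant in (2.3). Also $A_1=2/\{(1-\alpha)(2-\alpha)\}$, and $A_2$ is the largest eigenvalue of $\mathcal P$ on $L^2[0,1]$. In every case the supremum may be restricted to $q\in C_c^\infty(0,1)$.

We now construct the estimator. Fix a maximal smoothness $\bar s$ and an integer $N\ge\bar s$. Choose integers $i_0,i_1,d$ such that, within a factor of two,
$$2^{-i_0}\simeq h_n(\bar s),\qquad 2^{i_1}\simeq ne^{-\sqrt{\log n}},\qquad D:=2^d\simeq(\log n)^{2/\mu}.$$
Levels range over $i_0,\dots,i_1$, and we write $V_i=V(n2^{-i})$. Uniformly in the level, $V_{i+1}/V_i\to2^\alpha$ and $V_{i-d}\log n=O(V_i)$.

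Let $\varphi$ be a smooth even probability density supported in $[-1/(4N),1/(4N)]$, and define $K$ by $\hat K=1-(1-\hat\varphi^2)^N$. Then $K$ is smooth, is supported in $[-1/2,1/2]$, reproduces polynomials of degree less than $N$, and satisfies
$$0\le\hat K\le1.\tag{2.4}$$
Among the intervals $[j2^{-i},(j+2)2^{-i}]\subset[0,1]$, let $Q_i(x)$ be the one whose center is nearest to $x$, taking the left one in a tie. Let $\Pi$ be the least squares polynomial of degree less than $N$ for the data in $Q_i(x)$. The pilot estimators and their noise parts are
$$\tilde g_i(x)=\Pi(x)+\frac{2^i}n\sum_mK\big(2^i(x-x_m)\big)\{Y_m-\Pi(x_m)\},\qquad \xi_i=\tilde g_i-E\tilde g_i.$$

A *test* is a triple $(k,i,J)$, where $k<i\le k+d$ are levels and $J\subset[0,1]$ is a union of at most $D$ consecutive closed dyadic cells of length $2^{-i}$. Put
$$\sigma^2(k,i,J)=\sup_{\|q\|_{p_0',J}\le1}\operatorname{Var}\Big(\frac1{|J|}\int_Jq\,(\xi_i-\xi_k)\Big),\qquad L_k=\frac p2\log\frac{V_k}{V_{i_0}}+5\log D.$$
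With $C_*$ the constant of Lemma 4.3, the test *passes* if
$$\sup_J|\tilde g_i-\tilde g_k|\le2C_*(V_i\log n)^{1/2}\tag{2.5}$$
and if, on $J$, one can write
$$\tilde g_i-\tilde g_k=f_1+f_2,\qquad\|f_1\|_{p,J}\le2C_*V_i^{1/2},\qquad\|f_2\|_{p_0,J}\le\sigma(k,i,J)\sqrt{2L_k}.\tag{2.6}$$
For $p\le2/\alpha$, condition (2.6) is simply a threshold on $\|\tilde g_i-\tilde g_k\|_{p,J}$.

Let $F_k$ be the union of the intervals $J$ over all failed tests $(k,i,J)$. With $\operatorname{dist}(x,\emptyset)=\infty$, set
$$\chi_k(x)=\max_{j\ge k}\big(1-2^jD^{-2}\operatorname{dist}(x,F_j)\big)_+,\qquad\chi_{i_0-1}=1,\qquad\pi_k=\chi_{k-1}-\chi_k.$$
Since $F_{i_1}=\emptyset$, the $\pi_k$ are nonnegative and sum to one. Our estimator is
$$\hat g(x)=\sum_{k=i_0}^{i_1}\pi_k(x)\,\tilde g_k(x).\tag{2.7}$$
It depends on $p,\bar s,N$ and the covariance, but not on an interval, on $s$ or on $M$.

Throughout, $n$ is large. The positive constants $c,C$ may depend on the fixed parameters and on $r$, but not on $n$, the function or the interval.

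## 3 Main results and discussions

The first theorem applies to all estimators, including those that know the covariance and the interval.

**Theorem 3.1** *Let $s,M,\kappa>0$, and let $I_n$ be interior intervals of lengths $w_n$. Suppose that the estimators $\check g$ satisfy*
$$R(\check g,0;I_n)\le n^{-\kappa+o(1)}\rho_n(s).\tag{3.1}$$

*(i) If $w_n=O(w_n^*)$, then $\sup_{g\in\Lambda^s(M)}R(\check g,g;I_n)\ge c\,\Psi_n(s,w_n)$.*

*(ii) If $p\le2/\alpha$, $w_n/\tilde h\to\infty$ and $w_n/w_n^*\to0$, then*
$$\sup_{g\in\Lambda^s(M)}R(\check g,g;I_n)\ge(1-o(1))\,p\kappa A_pV(nw_n)\log n.$$

An estimator whose risk over $\Lambda^{\bar s}(M)$ is at most $n^{o(1)}\rho_n(\bar s)$ satisfies (3.1) for every $s<\bar s$, with
$$\kappa=\frac{2\bar s\alpha}{2\bar s+\alpha}-\frac{2s\alpha}{2s+\alpha}.\tag{3.2}$$
The next theorem shows that both resulting bounds are attained.

**Theorem 3.2** *The estimator (2.7) has the following properties for every $M>0$ and $0<s<\bar s$.*

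*(i) For all intervals $I\subset[0,1]$,*
$$\sup_{g\in\Lambda^{\bar s}(M)}R(\hat g,g;I)\le C\rho_n(\bar s),\qquad\sup_{g\in\Lambda^s(M)}R(\hat g,g;I)\le C\{\rho_n(s)+\Psi_n(s,|I|)\}.$$

*(ii) For $p$ and $I_n$ as in Theorem 3.1(ii), and $\kappa$ as in (3.2),*
$$\sup_{g\in\Lambda^s(M)}R(\hat g,g;I_n)\sim p\kappa A_pV(nw_n)\log n.$$

*(iii) If $p=2$, $v\ge2$, $0\le s_1<s_2\le\bar s$ and $0\le\gamma<(2s_1+1)/(2s_2+1)$, then*
$$\sup_{g\in\mathcal H}E\int_0^1(\hat g-g)^2\le C\rho_n(s_2).$$

We have $\Psi_n(s,w)/\rho_n(s)=\min\{(\log n)^{2s/(2s+\alpha)},(w_n^*/w)^\mu\}$, and the proof of Theorem 3.1 applies along subsequences. This gives the threshold.

**Corollary 3.1** *Let $0<s<\bar s$, and let $I_n$ be interior intervals of lengths $w_n$. There are estimators whose risk on $I_n$ is at most $n^{o(1)}\rho_n(\bar s)$ over $\Lambda^{\bar s}(M)$ and $O(\rho_n(s))$ over $\Lambda^s(M)$ if and only if $\liminf w_n/w_n^*>0$.*

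Now let $\alpha<1$, let $n$ be a power of two, and let $\hat g_B$ be the estimator of Li and Xiao. It uses an orthonormal basis generated by a continuous compactly supported wavelet $\psi$, and its coefficients $\hat\beta_{ij}$ are the discrete wavelet transform of $n^{-1/2}Y$. From the level $2^i\simeq n^{\alpha/(2N+\alpha)}$ to the finest one, a block of $l=\lceil(\log n)^\theta\rceil$ coefficients is kept when its mean square exceeds $\lambda\tau_i^2$, where $\tau_i^2=\mathcal E(\psi)C_0n^{-\alpha}2^{-i(1-\alpha)}$. They take $\lambda=48$.

**Theorem 3.3** *Let $0<\alpha<1$, $p=2$, $\theta>0$ and $\lambda\ge48$.*

*(i) Let $0<s<N$. For any errors satisfying (2.1), and interior intervals with $hl^{1/(2s+\alpha)}\le w_n\le hl^{1/\alpha}$,*
$$\sup_{g\in\Lambda^s(M)}R(\hat g_B,g;I_n)\ge c\,l\,V(nw_n).$$
*Moreover, for all $x$ in a dense subset of $(0,1)$,*
$$\limsup_n\ (l/n^\alpha)^{-2s/(2s+\alpha)}\sup_{g\in\Lambda^s(M)}E\{\hat g_B(x)-g(x)\}^2>0.$$

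*(ii) If $\theta<1/\alpha$, there are errors satisfying (2.1) for which $E\int\hat g_B^2\ge n^{-o(1)}$ when $g=0$.*

**Remark 3.1** By Theorems 3.1 and 3.2, the pointwise adaptive rate for $\alpha<1$ is $(\log n/n^\alpha)^{2s/(2s+\alpha)}$. Theorem 3.3(i), which parallels Cai (2002), shows that $\hat g_B$ misses it whenever $\theta>1$. Part (ii) shows that the exponent $1/\alpha$ in the block length cannot be lowered under (2.1). Thus no $\theta$ gives both kinds of adaptivity for all such errors.

**Remark 3.2** The exponent $1/\alpha$ in (2.2) has a simple source. An average over $\ell$ bandwidths has variance of order $\ell^{-\alpha}\rho_n(s)$, and adaptation multiplies it by $\log n$. The obstruction is therefore present even for fractional Gaussian noise, whose wavelet coefficients are weakly dependent. For $p>2/\alpha$, a single bump of width $\tilde h$ is harder than one that fills the interval, which explains the second line of (2.2).

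**Remark 3.3** For independent errors and $p=2$, the exact risk in Theorem 3.2(ii) is $2\kappa\sigma^2\log n/(nw_n)$. In every case the constant is free of the radius $M$. We identify it only in the range stated in Theorem 3.1(ii), and for $w_n\gg w_n^*$ we claim only the upper bound. Adaptation to an unknown covariance is not considered.

## 4 Proofs

We begin with two consequences of the assumption on $r$.

**Lemma 4.1** *(i) $\sup_y\sum_{|j-y|\le t}|r(j)|\le CtV(t)$ for $t\ge3$.*

*(ii) If $q$ is continuous with compact support, then as $t\to\infty$, uniformly for bounded $y$,*
$$\frac1{tV(t)}\sum_{j\in\mathbb Z}r(j)\,q(y-j/t)\to\mathcal Pq(y).$$
*Consequently $\operatorname{Var}\{t^{-1}\sum_{m\in\mathbb Z}q((m-a)/t)\varepsilon_m\}/V(t)\to\mathcal E(q)$ uniformly in $a\in\mathbb R$.*

**Proof** The independent case is immediate. Under (2.1), part (i) follows from $|r(j)|\le C(1+|j|)^{-\alpha}$.

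For (ii), split the sum at $|j|=\eta t$. If $\alpha<1$, the inner terms contribute $O(\eta^{1-\alpha})$ and the outer terms form a Riemann sum. If $\alpha=1$, then $\sum_{|j|\le\eta t}r(j)\sim tV(t)$, while $\sum_{\eta t<|j|\le Ct}|r(j)|$ stays bounded. Now let $\eta\to0$. The variance formula follows by one further Riemann sum. ∎

### Proof of Theorem 3.1

Fix a nonzero $q\in C_c^\infty(0,1)$ and $0<z<p\kappa$. Take intervals $[y_n,y_n+b]\subset(0,1)$ with $b=b_n\ge\tilde h$. Put $t=nb$, $a_n^2=z\log n/\{V(t)\mathcal E(q)\}$, and
$$X=\frac1t\sum_{m=1}^nq\Big(\frac{x_m-y_n}b\Big)Y_m,\qquad g_n(x)=\frac{a_n}t\sum_{j\in\mathbb Z}r(j)\,q\Big(\frac{x-y_n}b-\frac jt\Big).$$

*Size and smoothness.* By Lemma 4.1(ii), uniformly in $y\in[0,1]$,
$$g_n(y_n+by)=\{zV(t)\log n/\mathcal E(q)\}^{1/2}\{\mathcal Pq(y)+o(1)\}.\tag{4.1}$$
Derivatives of $g_n$ fall on $q$. Lemma 4.1(i) therefore gives $\|g_n^{(k)}\|_\infty\le C\{zV(t)\log n\}^{1/2}b^{-k}$ for $k\le\lceil s\rceil$. Using the bounds for $k=\lceil s\rceil-1$ and $k=\lceil s\rceil$, we get
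$$g_n\in\Lambda^s\big(C\sqrt z\,(\tilde h/b)^{s+\alpha/2}\big),\tag{4.2}$$
where $C$ depends on $q$ but not on $z$.

*Likelihood.* We have exactly $g_n(x_m)=a_n\operatorname{Cov}(Y_m,X)$. Hence, with no inversion of the covariance matrix,
$$\log\frac{dP_{g_n}}{dP_0}=a_nX-\tfrac12a_n^2\operatorname{Var}X,\qquad a_n^2\operatorname{Var}X\sim z\log n.$$
Under $P_{g_n}$ this logarithm is normal, with mean asymptotic to $\frac z2\log n$ and variance asymptotic to $z\log n$. Thus, for $z<z'<p\kappa$ and any events $G_n$,
$$P_{g_n}(G_n)\le n^{z'/2}P_0(G_n)+o(1).\tag{4.3}$$

Suppose that $\|g_n\|^2_{p,I_n}\ge c\rho_n(s)$. For $0<\eta<1$, let $G_n=\{\|\check g\|_{p,I_n}>\eta\|g_n\|_{p,I_n}\}$. Markov's inequality and (3.1) give $P_0(G_n)\le n^{-p\kappa/2+o(1)}$, so $P_{g_n}(G_n)\to0$ by (4.3). Off $G_n$ we have $\|\check g-g_n\|_{p,I_n}\ge(1-\eta)\|g_n\|_{p,I_n}$. Since $\eta$ is arbitrary,
$$R(\check g,g_n;I_n)\ge(1-o(1))\|g_n\|^2_{p,I_n}.\tag{4.4}$$

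*Part (i).* Take $q\ge0$ with $q=1$ on $[1/3,2/3]$, so that $\mathcal Pq\ge c$ there. Center $[y_n,y_n+b]$ at the midpoint of $I_n$. Let $b=3w_n$ if $p\le2/\alpha$ and $w_n\ge\tilde h$, and let $b=3\tilde h$ otherwise. For small $z$, (4.2) gives $g_n\in\Lambda^s(M)$.

By (4.1), $g_n^2\ge cV(nb)\log n$ on the middle third of $[y_n,y_n+b]$. In each case this yields $\|g_n\|_{p,I_n}^2\ge c\Psi_n(s,w_n)$, which is at least $c\rho_n(s)$ because $w_n=O(w_n^*)$. Now apply (4.4).

*Part (ii).* Take $[y_n,y_n+b]=I_n$. Since $w_n/\tilde h\to\infty$, (4.2) gives $g_n\in\Lambda^s(M)$ eventually, for any fixed $q$ and $z$. Hölder's inequality gives $\|\mathcal Pq\|_{p,[0,1]}\ge\mathcal E(q)/\|q\|_{p'}$. So, by (4.1),
$$\|g_n\|^2_{p,I_n}\ge(1-o(1))\,z\,\frac{\mathcal E(q)}{\|q\|_{p'}^2}\,V(nw_n)\log n,$$
and this is of larger order than $\rho_n(s)$. Apply (4.4), let $z\uparrow p\kappa$, and take the supremum over $q$. ∎

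### Proof of Theorem 3.2

We need some preparation. Write $\Pi=\sum_mP_mY_m$, the sum being over $x_m\in Q_i(x)$. The rescaled Gram matrix of the least squares problem converges to a positive definite matrix, so the polynomials $P_m$ are $O(2^i/n)$ on $Q_i(x)$. Hence $\tilde g_i(x)=\sum_mW_{im}(x)Y_m$, where
$$|W_{im}(x)|\le C(2^i/n)\,1\{x_m\in Q_i(x)\}.\tag{4.5}$$
For $2^{-i}\le x\le1-2^{-i}$, the kernel sum applied to $P_m$ is a Riemann sum for $P_m(x)$. For such $x$,
$$W_{im}(x)=(2^i/n)\big\{K(2^i(x-x_m))+O(2^i/n)\big\}.\tag{4.6}$$
The pilot reproduces polynomials of degree less than $N$. So (4.5) and Lemma 4.1(i) give
$$|E\tilde g_i(x)-g(x)|\le C\inf_{\deg P<N}\ \sup_{Q_i(x)}|g-P|,\qquad\operatorname{Var}\xi_i(x)\le CV_i.\tag{4.7}$$

The next lemma supplies the exact constant. Its proof is given at the end of the paper.

**Lemma 4.2** *For all tests, $\sigma^2(k,i,J)\le CV(n|J|)$. Uniformly over the tests with $J\subset[2^{-k},1-2^{-k}]$, we have $\sigma^2(k,i,J)\le(A_{p_0}+o(1))V(n|J|)$.*

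**Lemma 4.3** *There is a constant $C_*\ge1$ with the following properties. The event*
$$\Omega=\{\sup_x|\xi_i(x)|\le\tfrac12C_*(V_i\log n)^{1/2}\text{ for all levels }i\}$$
*has probability at least $1-n^{-2p}$. If $|E(\tilde g_i-\tilde g_k)|\le V_i^{1/2}$ on $J$, then $P(\Omega\cap\{(k,i,J)\text{ fails}\})\le e^{-L_k}$.*

**Proof** On each interval where $Q_i(x)$ is constant, $\xi_i$ is Lipschitz with constant $Cn\max_m|\varepsilon_m|$. When $\max_m|\varepsilon_m|\le n$, a grid of $O(n^3)$ points therefore determines its supremum to within $C/n$. The first claim follows from (4.7) and a union bound. On $\Omega$, condition (2.5) holds for the test in question.

Write $\xi_i-\xi_k=S\zeta$, with $\zeta$ standard normal in $\mathbb R^n$ and $S$ linear. By duality, $\|Sa\|_{p_0,J}\le\sigma(k,i,J)|a|$ for $a\in\mathbb R^n$. For large $C_*$, (4.7) and Markov's inequality show that the closed set $\{a:\|Sa\|_{p,J}\le C_*V_i^{1/2}\}$ has Gaussian measure at least $1/2$.

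By Borell's (1975) inequality, the distance from $\zeta$ to such a set exceeds $u$ with probability at most $e^{-u^2/2}$. Take $u=\sqrt{2L_k}$ and include the bias in $f_1$. This gives (2.6) except with probability at most $e^{-L_k}$. ∎

Call the level $i$ *safe at $x$* if $|E\tilde g_j(y)-g(y)|\le\frac12V_j^{1/2}$ for all $j\ge i$ and all $y\in[0,1]$ with $|y-x|\le2D^22^{-i}$. Given $i$, let $k(x)$ be the largest $k\ge i$ with $\operatorname{dist}(x,F_k)<D^22^{-k}$, and put $k(x)=i-1$ if there is none.

Then $\pi_k(x)=0$ for $k>k(x)+1$. Also, $\pi_k(x)>0$ implies $x\notin F_j$ for all $j\ge k$. Summing (2.5) over consecutive levels gives
$$|\hat g(x)-\tilde g_{k(x)+1}(x)|\le C(V_{k(x)+1}\log n)^{1/2},\tag{4.8}$$
whether or not $i$ is safe.

**Lemma 4.4** *If $i$ is safe at $x$, then*
$$E\big[|\hat g(x)-g(x)|^p1\{k(x)\ge i\}\big]\le CV_{i_0}^{p/2},\qquad E|\hat g(x)-g(x)|^p\le C(V_i\log n)^{p/2}.$$

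**Proof** By (4.8), the error is always at most $C\sqrt{\log n}+\sum_j|\xi_j(x)|$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C(\log n)^{p/2}n^{-p}=o(V_{i_0}^{p/2})$.

On $\Omega$ the error is at most $C(V_{k(x)+1}\log n)^{1/2}$. For $k\ge i$, at most $CD^4$ tests with first index $k$ have an interval within $D^22^{-k}$ of $x$, and Lemma 4.3 applies to each of them. Therefore
$$P(\Omega\cap\{k(x)=k\})\le CD^4e^{-L_k}=CD^{-1}(V_{i_0}/V_k)^{p/2}.$$
There are $O(\log n)$ levels, and $(\log n)^{1+p/2}\le CD$. Summing over $k\ge i$ proves the first bound. Adding the case $k(x)=i-1$ proves the second. ∎

Now let $I$ have length $w\le D2^{-i}/2$, and suppose that $i$ is safe at every point of $I$. Define $\pi_k^\circ$ and $\hat g^\circ$ as in (2.7), but with $F_k$ replaced by $\emptyset$ for $k\ge i$. Then $\hat g(x)=\hat g^\circ(x)$ whenever $k(x)<i$. Hence
$$R(\hat g,g;I)^{1/2}\le T_1+T_2+T_3,\tag{4.9}$$
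where $T_1,T_2,T_3$ are the norms $(E\|\cdot\|_{p,I}^p)^{1/p}$ of
$$(\hat g-g)1\{k(\cdot)\ge i\},\qquad\tilde g_i-g,\qquad\hat g^\circ-\tilde g_i.$$

**Bounds for $T_1$ and $T_2$.** Lemma 4.4, safety and (4.7) give $T_1+T_2\le CV_i^{1/2}$.

**Bound for $T_3$.** Call $k\le i$ *active* if $\pi_k^\circ(y)>0$ for some $y\in I$. In that case $y\notin F_j$ for $k\le j<i$. So every test whose first index is such a $j$, and whose interval contains $I$, passes. At any level up to $i$, at most $D$ cells are needed to cover $I$. Summing (2.5), we obtain for active $k$
$$\sup_I|\tilde g_k-\tilde g_j|\le C(V_j\log n)^{1/2},\qquad k\le j\le i.\tag{4.10}$$

Each $\pi_k^\circ$ is Lipschitz with constant $2^{i+1}D^{-2}$, so it varies by at most $1/D$ on $I$. Replace the weights in $\hat g^\circ-\tilde g_i=\sum_k\pi_k^\circ(\tilde g_k-\tilde g_i)$ by their values at one point of $I$. By (4.10), the sum changes by at most $CD^{-1}(\log n)^{3/2}V_i^{1/2}\le CV_i^{1/2}$. Convexity of the norm then gives
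$$\|\hat g^\circ-\tilde g_i\|_{p,I}\le\max_{k\text{ active}}\|\tilde g_k-\tilde g_i\|_{p,I}+CV_i^{1/2}.\tag{4.11}$$

Suppose also that $w\ge2^{-i}$. Let $J$ be the smallest union of cells of level $i$ containing $I$, so that $|J|\le w+2^{1-i}$. For active $k<i$ put $k'=\max(k,i-d)$. The test $(k',i,J)$ passes. Moreover $\sup_I|\tilde g_k-\tilde g_{k'}|\le CV_i^{1/2}$, by (4.10) and $V_{i-d}\log n=O(V_i)$. Thus, on $I$,
$$\tilde g_i-\tilde g_k=f_1+f_2,\qquad\|f_1\|_{p,I}\le CV_i^{1/2},\qquad\|f_2\|_{p_0,I}\le B,\tag{4.12}$$
where $B$ is the deterministic quantity
$$B=(|J|/w)^{1/p_0}\sqrt{2L_i}\,\max_{k'}\sigma(k',i,J).$$
By Lemma 4.2, $B^2\le CV(nw)\log n$.

**Proof of (i).** Let $g\in\Lambda^s(M)$ with $s\le\bar s$. By (4.7), the bias at level $j$ is at most $C2^{-js}$. So there is a level $i$, not depending on $g$, that is safe everywhere and has $2^{-i}\asymp h$ and $V_i\asymp\rho_n(s)$. Put $Z=\sum_{j\le i}|\xi_j|$. Then $(E\|Z\|_{p,I}^p)^{1/p}\le CV_i^{1/2}$.

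First suppose that $w\le D2^{-i}/2$. If $s=\bar s$, then $i=i_0+O(1)$ and $|\tilde g_k-\tilde g_i|\le CV_i^{1/2}+Z$ for all $k\le i$. The claim follows from (4.9) and (4.11).

If $s<\bar s$, choose a level $k_*<i$ with $2^{-k_*}\asymp\tilde h$, so that $V_{k_*}\log n\asymp\tilde h^{2s}$. Use (4.10) to pass from an active $k<k_*$ to $k_*$, and use the bias bound at the levels from $k_*$ on. For every active $k$ this gives
$$|\tilde g_k-\tilde g_i|\le U+Z\ \text{ on }I,\qquad U=C\tilde h^s.$$
This settles the case $w\le\tilde h$. For $w\ge\tilde h$, combine it with (4.12) to get
$$|\tilde g_k-\tilde g_i|\le|f_1|+Z+\min(|f_2|,U).$$
Since $\min(|f_2|,U)^p\le|f_2|^{p_0}U^{p-p_0}$, (4.9) and (4.11) yield
$$R(\hat g,g;I)^{1/2}\le C\rho_n(s)^{1/2}+B^{p_0/p}U^{1-p_0/p}.\tag{4.13}$$
Now $B^2\le C\tilde h^{2s}(\tilde h/w)^\alpha$ and $\alpha p_0/p=\mu$. So the last term is at most $C\Psi_n(s,w)^{1/2}$.

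Finally, cut an interval longer than $D2^{-i}/2$ into equal pieces of length between $D2^{-i}/4$ and $D2^{-i}/2$. These lengths exceed $w_n^*$, so the risk on each piece is $O(\rho_n(s))$. The value of $R^{p/2}$ on the interval is the average of its values on the pieces, which completes the proof of (i).

**Proof of (ii).** Here $p_0=p$, $|J|\sim w_n$ and $2L_i\sim p\kappa\log n$. Since the $I_n$ are interior, Lemma 4.2 gives
$$B^2\le(1+o(1))\,p\kappa A_pV(nw_n)\log n.$$
Also $\rho_n(s)=o(V(nw_n)\log n)$, so the upper bound follows from (4.13). The lower bound follows from Theorem 3.1(ii) and the first inequality of (i).

**Proof of (iii).** For $j\ge i$, each $Q_j(y)$ lies in an interval $[a2^{-i},(a+2)2^{-i}]$ with $a$ an integer. By (4.7) and $v\ge2$, there is a level $i_2$, with $2^{-i_2}\asymp h_n(s_2)$, such that every $i\ge i_2$ is safe outside a union of at most $C_32^{i\gamma}$ intervals of length $CD^22^{-i}$.

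Partition $[0,1]$ into intervals of length $w=D2^{-i_2}/2$. On those where $i_2$ is safe throughout, (4.9), (4.11) and (4.12) bound the risk by
$$CV_{i_2}+CV(nw)\log n\le C\rho_n(s_2).$$
The union $G$ of the remaining intervals has measure at most $CD^22^{-i_2(1-\gamma)}$.

If $s_1>0$, choose a level $i_3$ with $2^{-i_3}\asymp h_n(s_1)$ that is safe everywhere. If $s_1=0$, let $i_3=i_1$. In both cases $2^{i_3}=n^{\alpha/(2s_1+\alpha)+o(1)}$, and the pointwise risk is everywhere at most $n^{o(1)}V_{i_3}$. For $s_1>0$ this is Lemma 4.4. For $s_1=0$ it follows from (4.7), (4.8) with $i=i_1$, and $V_{i_1}=n^{-o(1)}$.

Assign to each $x\in G$ the first level in $[i_2,i_3]$ that is safe at $x$, or $i_3$ if there is none. The points assigned to $i$ have measure at most $CD^22^{-i(1-\gamma)}$ and risk at most $n^{o(1)}V_i$. Therefore
$$E\int_G(\hat g-g)^2\le n^{o(1)}\sum_{i=i_2}^{i_3}n^{-\alpha}2^{i(\alpha+\gamma-1)}\le n^{o(1)}\Big\{\rho_n(s_2)2^{-i_2(1-\gamma)}+n^{-\alpha(2s_1+1-\gamma)/(2s_1+\alpha)}\Big\}.$$
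This is $o(\rho_n(s_2))$, because $\gamma<1$ and
$$2s_1+1-\gamma>2s_2\,\frac{2s_1+1}{2s_2+1}\ge2s_2\,\frac{2s_1+\alpha}{2s_2+\alpha}.$$
The theorem is proved, subject to Lemma 4.2. ∎

### Proof of Theorem 3.3

*Part (i).* Choose a wavelet $\psi_{ij}$ supported in $I_n$ with $2^{-i}\asymp w_n$. Since $s<N$, level $i$ is thresholded. Fix $u\in C_c^\infty(\mathbb R)$ with $\int u\psi=1$, and let
$$g(x)=\eta\sqrt l\,\tau_i2^{i/2}u(2^ix-j).$$
Because $w_n\ge hl^{1/(2s+\alpha)}$, this function lies in $\Lambda^s(M)$ for a small constant $\eta$.

Bessel's inequality gives $\sum_{j'}(E\hat\beta_{ij'})^2\le n^{-1}\sum_mg(x_m)^2\le C\eta^2l\tau_i^2$. The block containing $j$ consists of interior wavelets, and for them $\operatorname{Var}\hat\beta_{ij'}\sim\tau_i^2$ by Lemma 4.1 and the uniform continuity of $\psi$. For small $\eta$, the mean square of this block therefore has expectation at most $2\tau_i^2$. So the block is discarded with probability at least $23/24$.

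In that case $\int(\hat g_B-g)\psi_{ij}=-\eta\sqrt l\,\tau_i$, and hence $\int_{I_n}(\hat g_B-g)^2\ge\eta^2l\tau_i^2$. Dividing by $w_n$ proves the first claim, with a constant that does not depend on the location.

Now take $w_n=hl^{1/(2s+\alpha)}$. The maximal pointwise risk is a supremum of continuous functions of $x$. So the set where it exceeds $c(l/n^\alpha)^{2s/(2s+\alpha)}$ is open. For small $c$, the first claim shows that this set meets any given open interval for all large $n$. Baire's theorem gives the second claim.

*Part (ii).* Choose $\alpha<\alpha'<\min(1,1/\theta)$, and let $\varepsilon_m=\varepsilon_m'+(-1)^m\zeta_m$. Here $\varepsilon'$ and $\zeta$ are independent fractional Gaussian noises with covariance exponents $\alpha$ and $\alpha'$. Then (2.1) holds.

For $g=0$, an interior coefficient at the finest level is $n^{-1/2}\sum_mc_m\varepsilon_{2j+m}$, where the finite wavelet filter satisfies $\sum c_{2m}=-\sum c_{2m+1}=\pm2^{-1/2}$. Let $S$ be the sum of the coefficients in an interior block. The contribution of $\zeta$ to $\sqrt{2n}\,S$ is, up to sign, a sum of $2l$ consecutive $\zeta_m$ plus a bounded number of edge terms. Thus $\operatorname{Var}S\ge cl^{2-\alpha'}/n$.

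The threshold at this level is $\delta\asymp1/n$, and the block is kept if $|S|>l\sqrt\delta$. This has probability at least $\exp(-Cl^{\alpha'})=n^{-o(1)}$. A kept block adds at least $l\delta$ to $\int\hat g_B^2$, and there are at least $cn/l$ interior blocks. The claim follows. ∎

### Proof of Lemma 4.2

Map $J$ affinely onto $[0,1]$, and regard $q$ as a function supported there. Then $\|q\|_{2/(2-\alpha)}\le\|q\|_{p_0'}\le1$. Put $t=n|J|$ and $b_j=2^{-j}/|J|$.

The random variable in the definition of $\sigma^2(k,i,J)$ has the form $X=\sum_ma_m\varepsilon_m$. Let $u$ be the step function equal to $ta_m$ on the image of $(x_m-1/n,x_m]$, and zero elsewhere. Let $B_j$ be the uniform density on $[-3b_j,3b_j]$, let $K_j=b_j^{-1}K(\cdot/b_j)$, and put $\bar u=(B_i+B_k)*|q|$.

By (4.5), $|u|\le C\bar u$. Young's inequality, together with (2.3) when $\alpha<1$, gives
$$\mathcal E(\bar u)\le C,\qquad\|\bar u\|_2^2\le Cb_i^{\alpha-1}.\tag{4.14}$$
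In particular $\mathcal E(u)\le C$.

If $J\subset[2^{-k},1-2^{-k}]$, then (4.6) and the smoothness of $K$ give
$$|u-(K_i-K_k)*q|\le C(2^i/n)\,\bar u.$$
By (2.4), $|\hat K_i-\hat K_k|\le1$, so convolution with $K_i-K_k$ does not increase the energy. Since $\mathcal E^{1/2}$ is a norm, we obtain in this case
$$\mathcal E(u)^{1/2}\le\mathcal E(q)^{1/2}+o(1)\le A_{p_0}^{1/2}+o(1).$$
It remains to prove that, uniformly over the tests and over $q$,
$$\operatorname{Var}X\le V(t)\{\mathcal E(u)+o(1)\}.\tag{4.15}$$

Let $\alpha<1$, and put $r_0(j)=C_0\int_0^1\!\int_0^1|j+x-y|^{-\alpha}dx\,dy$. Then $\sum_{m,m'}a_ma_{m'}r_0(m-m')=V(t)\mathcal E(u)$ exactly. By (2.1), for each $\eta>0$,
$$|r(j)-r_0(j)|\le\eta r_0(j)+C_\eta1\{|j|\le C_\eta\}.$$
Consequently
$$\operatorname{Var}X\le V(t)\mathcal E(u)+\eta V(t)\mathcal E(|u|)+C_\eta't^{-1}\|u\|_2^2.$$
By (4.14), the last two terms sum to at most $V(t)\{C\eta+C_\eta''(tb_i)^{\alpha-1}\}$. Since $tb_i=n2^{-i}\to\infty$ uniformly over the levels, (4.15) follows.

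Let $\alpha=1$. The $a_m$ vanish outside a set of at most $CDt$ consecutive indices, and $\log D=o(\log t)$ by the choice of $i_1$. Therefore
$$\operatorname{Var}X\le\sum_{|j|\le CDt}|r(j)|\ \sum_ma_m^2=(1+o(1))V(t)\|u\|_2^2,$$
both under (2.1) and for independent errors. This is (4.15). ∎
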